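# Tight Partial Participation Theory of FedExProx on Interpolating Quadratics: Two Momentum Buffers Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

On federated quadratics with a common minimizer, FedExProx needs $O\big((L+\ell/S)\mu^{-1}\log\frac1\varepsilon\big)$ rounds when $S$ of the $n$ clients are sampled uniformly in each round. Here $L$ and $\mu$ bound the nonzero curvatures of the averaged Moreau envelope, and $\ell$ bounds those of the individual envelopes. We determine how far this guarantee can be improved. For $L\ge32\mu$ and $\varepsilon\le\mu/\ell$, the optimal number of rounds in high dimension is
$$\Theta\left(\Big(\sqrt{L/\mu}+\tfrac1S\sqrt{\min\{n,\ell/\mu\}\,\ell/\mu}\Big)\log\tfrac1\varepsilon\right).$$
The lower bound covers randomized algorithms with control variates and any dimension-independent number of local gradient steps. Attaining it requires no variance reduction: the clients run FedExProx unchanged, and the server keeps two momentum buffers. We also find the best mean-square rate of all constant-coefficient server rules with one buffer, including heavy ball and Nesterov momentum. It can be worse by a factor of order $n^{1/4}$.

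## 1 Introduction

Federated learning trains one model on data held by $n\ge2$ clients. We study the quadratic case,
$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\tfrac12x^\top A_ix-b_i^\top x,\quad A_i\succeq0. \tag{1}$$
In round $t$ only a cohort $\mathcal S_t$ of clients is available. The cohorts are independent, uniformly random subsets of size $S$.

**Assumption 1.1 (interpolation).** Some point minimizes every $f_i$. We write $x_*$ for the minimizer closest to the starting point $x_0$.

FedExProx (Li et al., 2024) fixes $\gamma>0$, averages the proximal steps of the cohort, and extrapolates. With $B_i:=A_i(I+\gamma A_i)^{-1}$, it iterates
$$g_t=\frac1{\gamma S}\sum_{i\in\mathcal S_t}\big(x_t-\operatorname{prox}_{\gamma f_i}(x_t)\big)=\frac1S\sum_{i\in\mathcal S_t}B_i(x_t-x_*),\qquad x_{t+1}=x_t-\alpha g_t. \tag{2}$$
The matrix $M:=\frac1n\sum_iB_i$ is the Hessian of the averaged Moreau envelope.

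**Definition 1.2.** Let $0<\mu\le L$ and $\ell/n\le L\le\ell<1/\gamma$. The class $\mathcal F$ consists of all problems (1), in any dimension, such that Assumption 1.1 holds, $B_i\preceq\ell I$ for all $i$, and the nonzero eigenvalues of $M$ lie in $[\mu,L]$.

In the notation of Anyszka et al. (2024), these constants are $L=L_\gamma$, $\mu=\mu_\gamma^+$ and $\ell=L_{\max}/(1+\gamma L_{\max})$, where $L_{\max}=\max_i\|A_i\|$. They automatically satisfy $\ell/n\le L\le\ell$. Throughout,
$$\nu:=\min\Big\{n,\frac\ell\mu\Big\},\qquad N_*:=\sqrt{\frac L\mu}+\frac1S\sqrt{\frac{\nu\ell}\mu},$$
and $\asymp$ denotes equality up to absolute constant factors.

### 1.1 Related Work

**FedExProx.** Anyszka et al. (2024, Theorem 5.1) prove that (2) converges in $O((L+\ell/S)\mu^{-1}\log\frac1\varepsilon)$ rounds. They give no lower bound. Their theorem is our starting point.

**Momentum with minibatches.** Since $g_t$ is a minibatch gradient of the averaged envelope, results on stochastic momentum apply. They give two different coefficients of $\log\frac1\varepsilon$.

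- The first is $\sqrt{L/\mu}+\ell/(S\mu)$. See Woodworth and Srebro (2021) for $L=\ell$, and Lee et al. (2022) for heavy ball on high-dimensional least squares.
- The second is $\sqrt{(1+\nu/S)(L+\ell/S)/\mu}$. It comes from the accelerated methods of Jain et al. (2018) and Liu and Belkin (2020); see also Gower et al. (2018).

To our knowledge, these are the best guarantees without variance reduction. Kidambi et al. (2018) and Liu and Belkin (2020) show that heavy ball and Nesterov momentum can fail to accelerate with small batches.

**Variance reduction.** For $n\le\ell/\mu$, minibatch Katyusha (Allen-Zhu, 2017) has coefficient $N_*$. It periodically needs the exact average over all $n$ clients, and each cohort must evaluate gradients at two points.

**Several buffers.** Summing momentum buffers with different decay rates was proposed by Lucas et al. (2019), and our method has that form. Yarotsky and Velikanov (2025) study general rules with several buffers under power-law spectra.

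**Lower bounds.** Chain constructions give lower bounds for distributed problems (Arjevani and Shamir, 2015), for shared minimizers (Patel et al., 2024), and for finite sums (Woodworth and Srebro, 2016; Lan and Zhou, 2018). More recently, Novoselov et al. (2026) treat interpolation with stochastic oracles, and Wang (2026) treats capped participation under Hessian similarity.

## 2 Contributions

**1.** We prove that $\Omega(N_*\log\frac1\varepsilon)$ rounds are necessary on $\mathcal F$, both for span methods with exact proximal oracles and for randomized gradient algorithms (Theorem 3.1).

**2.** We determine the best rate of constant-coefficient server rules with zero buffers and with one buffer (Theorem 4.2). The rate of Anyszka et al. is tight for the former. For the latter, no tuning beats the better of the two known momentum rates.

**3.** We show that two buffers attain $N_*$ (Theorem 5.1). This improves on both momentum rates, without client state, client identities or passes over all clients.

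The table lists the optimal coefficient of $\log\frac1\varepsilon$ up to absolute constants, for $\kappa:=L/\mu\ge32$.

| Methods | Coefficient | $L=\ell$, $S\asymp\sqrt n$, $\kappa\ge n^{3/2}$ |
|---|---|---|
| No buffer, constant step | $(L+\ell/S)/\mu$ | $\kappa$ |
| One buffer, constant coefficients | $\sqrt\kappa+\min\Big\{\frac\ell{S\mu},\sqrt{\frac{\nu(L+\ell/S)}{S\mu}}\Big\}$ | $n^{1/4}\sqrt\kappa$ |
| Two buffers, constant coefficients | $N_*$ | $\sqrt\kappa$ |
| All algorithms of Section 3 | $N_*$ | $\sqrt\kappa$ |

## 3 No Better than $N_*$

We take $x_0=0$ and consider two kinds of algorithms. Both allow unlimited memory and unlimited message sizes.

**Span methods.** Set $W_0=\{0\}$. In round $t$, client $i\in\mathcal S_t$ obtains the smallest $A_i$-invariant subspace containing $W_t$ and $b_i$. The sum of these subspaces is $W_{t+1}$, and the output $x_t$ after $t$ rounds must lie in $W_t$. This allows any number of exact proximal steps with any parameters.

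**Gradient algorithms.** In each round, every sampled client evaluates $\nabla f_i$ at up to $Q$ arbitrary points. Each point may depend on shared randomness, on everything observed by any client in earlier rounds, and on the client's own earlier answers. The output is any function of the observations and the randomness. The budget $Q$ is arbitrary but independent of the dimension.

**Theorem 3.1.** *Let $L\ge32\mu$. For every $t\ge0$ and every span method or gradient algorithm, there is a problem in $\mathcal F$ with $x_*\ne x_0$ on which*
$$\mathbb E\|x_t-x_*\|^2\ge\tfrac18e^{-160t/N_*}\|x_0-x_*\|^2.$$

## 4 One Buffer Is Not Enough

We now keep the clients of FedExProx and change only the server.

**Definition 4.1.** An *$m$-buffer rule* stores vectors $v^1,\dots,v^m$, initially zero, and iterates
$$x_{t+1}=x_t-\alpha g_t-\sum_jq_jv_t^j,\qquad v^j_{t+1}=\sum_k\Theta_{jk}v^k_t+p_jg_t.$$
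Here $g_t$ is given by (2), and the real coefficients do not depend on $t$. Let $N_m$ be the infimum of all $N$ for which some such rule satisfies
$$\mathbb E\|x_t-x_*\|^2\le Ce^{-t/N}\|x_0-x_*\|^2$$
for all $t$ and all problems in $\mathcal F$. The coefficients and $C$ may depend on $n,S,\gamma,\ell,L,\mu$.

FedExProx is the case $m=0$. Heavy ball, Nesterov momentum, and the methods of Jain et al. and of Liu and Belkin are one-buffer rules when written in terms of their query points.

**Theorem 4.2.** *Let $L\ge32\mu$. Then*
$$N_0\asymp\frac{L+\ell/S}\mu,\qquad N_1\asymp\sqrt{\frac L\mu}+\min\left\{\frac\ell{S\mu},\ \sqrt{\frac\nu S\cdot\frac{L+\ell/S}\mu}\right\}.$$
*The lower bounds already hold in dimension one.*

**Example 4.3.** Let $L=\ell$ and $\kappa\ge\max\{32,n^2\}$. With full participation the optimal coefficient is $\sqrt\kappa$. With cohorts of size $S$,
$$N_1\asymp\sqrt{n\kappa/S},\qquad N_*\asymp(1+\sqrt n/S)\sqrt\kappa.$$
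To match full participation, a one-buffer rule therefore needs a constant fraction of all clients. The next section shows that two buffers need only $\sqrt n$ clients.

## 5 Two Buffers Are Optimal

Set
$$\delta=\Big(2\sqrt L+\frac{62}S\sqrt{\nu\ell}\Big)^{-2},\qquad\rho=\sqrt{\frac{\delta\mu}2},\qquad a=\sqrt{\frac{2\delta\ell}\nu}.$$
With $(a_1,a_2)=(\rho,a)$, define
$$\beta_j=\frac{(1-\rho)(1-a_j)}{(1+\rho)(1+a_j)},\qquad\alpha_j=\frac{4\delta}{(1+\rho)(1+a_j)}.$$
Starting from $v_0^1=v_0^2=0$, the server iterates
$$v^j_{t+1}=\beta_jv_t^j+g_t\quad(j=1,2),\qquad x_{t+1}=x_t-\alpha_1v^1_{t+1}-\alpha_2v^2_{t+1}. \tag{3}$$

**Theorem 5.1.** *For every problem in $\mathcal F$ and every $S\in\{1,\dots,n\}$, method (3) satisfies*
$$\mathbb E\|x_t-x_*\|^2\le440\,\frac L\mu N_*\,e^{-t/(22N_*)}\,\|x_0-x_*\|^2.$$

Since $N_*\le2\ell/\mu$, the prefactor is at most $880(\ell/\mu)^2$. Buffer rules are span methods, so Theorem 3.1 gives the following.

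**Corollary 5.2.** *Let $L\ge32\mu$. Then $N_m\asymp N_*$ for all $m\ge2$. If $\varepsilon\le\mu/\ell$, the optimal number of rounds needed to guarantee $\mathbb E\|x_t-x_*\|^2\le\varepsilon\|x_0-x_*\|^2$ on $\mathcal F$ is $\Theta(N_*\log\frac1\varepsilon)$, in either model of Section 3.*

**Remark 5.3 (inexact proximal steps).** The upper bound does not need an exact oracle. Here $L_{\max}=\ell/(1-\gamma\ell)$ bounds every $\|A_i\|$. Let each client take $Q=\lceil1+\gamma L_{\max}\rceil$ gradient steps on its proximal subproblem, starting at $x_t$, with stepsize $\gamma/(1+\gamma L_{\max})$. This replaces $B_i$ by
$$\tilde B_i=\Big(I-\big(I-\tfrac{I+\gamma A_i}{1+\gamma L_{\max}}\big)^Q\Big)B_i,\qquad\tfrac12B_i\preceq\tilde B_i\preceq B_i.$$
Theorem 5.1 then applies with $\mu/2$ in place of $\mu$. A round costs the same as a round of FedExProx, so the savings carry over to the time model of Anyszka et al.

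**Remark 5.4 (minibatch least squares).** The proof uses only unbiasedness, the two moment bounds (4) below, and $\mu\le\ell/\nu\le L$. Theorem 5.1 therefore also covers minibatch SGD on noiseless least squares, with $\nu$ the statistical condition number of Jain et al. (2018). The guarantee improves linearly in $S$ until it reaches the full-batch rate.

### 5.1 Why does the second buffer help?

The following is intuition and is not used in the proofs. Momentum turns each eigendirection of $M$ into a damped oscillator, and sampling noise feeds it energy. Because $B_i\preceq\nu M$, little noise can enter directions whose eigenvalue $\lambda$ is below $\ell/\nu$. The damping required for stability thus grows linearly in $\lambda$ up to $\ell/\nu$ and is constant afterwards.

One buffer can only produce damping that is affine in $\lambda$. A large intercept slows the smallest eigenvalues, while a large slope destabilizes the largest. The second buffer adds damping of order $\min\{\delta\lambda/a,\,a\}$, which has the required shape.

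## 6 Conclusion

On interpolating quadratics, the partial participation coefficient of FedExProx can be improved to $N_*$ and no further. Among constant-coefficient server rules, two buffers suffice, and in general two are necessary. The one-buffer lower bound does not cover time-varying or adaptive coefficients. We also leave open whether $N_*$ can be attained without variance reduction on non-quadratic convex problems.

# Appendix

## A Background

### A.1 Sampling noise

Let $e_t=x_t-x_*$ and $\|y\|_W^2=y^\top Wy$. Since $\ker M=\bigcap_i\ker B_i$, every buffer rule keeps $e_t$ in the range of $M$. We restrict all matrices to this range. Note that $\ell/\nu=\max\{\ell/n,\mu\}\in[\mu,L]$.

Write $g_t=Me_t+\xi_t$. Conditionally on the past, $\xi_t$ has mean zero. For $W\succeq0$, the variance formula for sampling without replacement gives
$$\mathbb E_t\|\xi_t\|_W^2=\frac{n-S}{S(n-1)}\Big(\frac1n\sum_i\|B_ie_t\|_W^2-\|Me_t\|_W^2\Big).$$
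We have $B_i^2\preceq\ell B_i$. Also $B_i\preceq nM$ and $B_i\preceq(\ell/\mu)M$, so $B_i\preceq\nu M$, and hence $B_iM^{-1}B_i\preceq\nu B_i$. Therefore
$$\mathbb E_t\|\xi_t\|^2\le\frac\ell S\|e_t\|_M^2,\qquad\mathbb E_t\|\xi_t\|_{M^{-1}}^2\le\frac\nu S\|e_t\|_M^2. \tag{4}$$

### A.2 Buffer rules as linear filters

For a power series $H$, let $H[t]$ be its coefficient of $z^t$, and put $\|H\|_r^2=\sum_tr^{-2t}H[t]^2$. Every buffer rule can be written as $x_t=x_0-\sum_{j<t}K[t-j]g_j$ for a rational *kernel* $K$ with $K(0)=0$. Define
$$F_\lambda=\frac1{(1-z)(1+\lambda K)},\qquad G_\lambda=\frac K{1+\lambda K}.$$
For an eigenpair $(\lambda,u)$ of $M$, comparing generating functions gives
$$\langle u,e_t\rangle=F_\lambda[t]\langle u,e_0\rangle-\sum_{j<t}G_\lambda[t-j]\langle u,\xi_j\rangle.$$
The $\xi_j$ are martingale differences, so
$$\mathbb E\langle u,e_t\rangle^2=F_\lambda[t]^2\langle u,e_0\rangle^2+\sum_{j<t}G_\lambda[t-j]^2\,\mathbb E\langle u,\xi_j\rangle^2. \tag{5}$$
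The next lemma is a mean-square small-gain criterion in the style of Willems and Blankenship (1971).

**Lemma A.1.** *Suppose that $\lambda\|G_\lambda\|_r^2\le\theta_1+\theta_2/\lambda$ and $\lambda\|F_\lambda\|_r^2\le\Phi$ for all $\lambda\in[\mu,L]$, where $\theta_1,\theta_2\ge0$ and $\theta_1\ell+\theta_2\nu\le S/2$. Then $\mathbb E\|e_t\|^2\le(2\Phi/\mu)r^{2t}\|e_0\|^2$.*

*Proof.* Let $\Sigma_T=\sum_{t\le T}r^{-2t}\mathbb E\|e_t\|_M^2$, which is finite. Multiply (5) by $\lambda r^{-2t}$, and sum over $t\le T$ and over an orthonormal eigenbasis. By (4),
$$\Sigma_T\le\Phi\|e_0\|^2+\sum_{j<T}r^{-2j}\,\mathbb E\big[\theta_1\|\xi_j\|^2+\theta_2\|\xi_j\|_{M^{-1}}^2\big]\le\Phi\|e_0\|^2+\tfrac12\Sigma_T.$$
Hence $\mu r^{-2T}\mathbb E\|e_T\|^2\le\Sigma_T\le2\Phi\|e_0\|^2$. ∎

### A.3 A change of variable and two integrals

For $0\le\rho<1$, put $r=\frac{1-\rho}{1+\rho}\le e^{-2\rho}$ and substitute $z=\frac1r\cdot\frac{1-s}{1+s}$. For $\beta=r\frac{1-c}{1+c}$,
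$$1-z=\frac{2(s-\rho)}{(1-\rho)(1+s)},\qquad\frac z{1-z}=\frac{(1+\rho)(1-s)}{2(s-\rho)},\qquad1-\beta z=\frac{2(s+c)}{(1+c)(1+s)}. \tag{6}$$
The disc $|z|\le1/r$ corresponds to the half-plane $\operatorname{Re}s\ge0$ together with $s=\infty$. If a rational function $H$ has no pole there, Parseval's identity gives
$$\|H\|_r^2=\frac1\pi\int_{\mathbb R}\frac{|H(s=iy)|^2}{1+y^2}\,dy.$$

We use two classical integrals (Newton et al., 1957). Let $c_0,\dots,c_3>0$. The quadratic $D=c_2s^2+c_1s+c_0$ has its roots in $\operatorname{Re}s<0$, and
$$\frac1\pi\int\frac{p_0+p_1y^2}{|D(iy)|^2}dy=\frac1{c_1}\Big(\frac{p_0}{c_0}+\frac{p_1}{c_2}\Big). \tag{7}$$
If $\Delta:=c_1c_2-c_0c_3>0$, the cubic $D=c_3s^3+c_2s^2+c_1s+c_0$ also has its roots in $\operatorname{Re}s<0$, and
$$\frac1\pi\int\frac{p_0+p_1y^2+p_2y^4}{|D(iy)|^2}dy=\frac1\Delta\Big(p_0\frac{c_2}{c_0}+p_1+p_2\frac{c_1}{c_3}\Big). \tag{8}$$

## B Proof of Theorem 3.1

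### B.1 Span methods

We adapt the two-group chain of Arjevani and Shamir (2015) so that it interpolates and has the prescribed Moreau constants. Fix $\lambda\in[8\mu,L/4]$, and put
$$q=1-\sqrt{2\mu/\lambda}\ge\tfrac12,\qquad k=\lceil n\lambda/\ell\rceil\le\lceil n/4\rceil\le n/2.$$
Choose $J$ with $q^{2(J-t-1)}\le\frac14$. Let $u_1,\dots,u_J$ be the standard basis of $\mathbb R^J$, and let $E_m=\operatorname{span}(u_1,\dots,u_m)$. Define
$$w_0=u_1,\qquad w_j=\frac{u_{j+1}-qu_j}{\sqrt{1+q^2}}\quad(1\le j<J).$$
Vectors $w_j$ whose indices have equal parity are orthonormal. Let $P_0$ and $P_1$ be the projections onto the spans of the even and odd ones.

Give $k$ clients $B_i=\frac{n\lambda}kP_0$, give $k$ other clients $B_i=\frac{n\lambda}kP_1$, and give the rest $B_i=0$. As $n\lambda/k\le\ell<1/\gamma$, these matrices arise from Hessians $A_i$ that are nonnegative multiples of the same projections.

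Now $M=\lambda(P_0+P_1)\preceq LI$. With the convention $y_0=0$,
$$y^\top My\ge\frac\lambda2\sum_{j=1}^J(y_j-qy_{j-1})^2\ge\frac\lambda2(1-q)^2\|y\|^2=\mu\|y\|^2.$$
Take $x_*=(1,q,\dots,q^{J-1})$ and $b_i=A_ix_*$. The problem belongs to $\mathcal F$. Moreover $b_i\in E_1$, because $w_j\perp x_*$ for $j\ge1$.

The space $E_m$ is invariant for every client outside the group holding $w_m$, and $E_{m+1}$ is invariant for that group. Let $m_0=1$, and let $m_{j+1}=m_j+1$ if $\mathcal S_j$ meets the group holding $w_{m_j}$, with $m_{j+1}=m_j$ otherwise. By induction, $W_t\subseteq E_{m_t}$.

Each increment has conditional probability at most $p=\min\{1,kS/n\}$. Jensen's inequality and $\log(1/q)\le2(1-q)$ give
$$\frac{\mathbb E\operatorname{dist}(x_*,E_{m_t})^2}{\|x_*\|^2}\ge\frac34\,\mathbb Eq^{2m_t}\ge\frac34q^{2+2pt}\ge\frac3{16}\exp\Big(-4pt\sqrt{2\mu/\lambda}\Big). \tag{9}$$
We use one of two values of $\lambda$.

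- For $\lambda=L/4$, we have $4p\sqrt{2\mu/\lambda}\le12\sqrt{\mu/L}$.
- For $\lambda=\max\{8\mu,\ell/(4n)\}$, we have $k/n\le5\lambda/\ell$ and $\lambda\le8\ell/\nu$. Hence $4p\sqrt{2\mu/\lambda}\le80S\sqrt{\mu/(\nu\ell)}$.

One of the two terms of $N_*$ is at least $N_*/2$. For the corresponding choice, (9) is at least $\frac3{16}e^{-160t/N_*}$. This proves the theorem for span methods.

### B.2 Gradient algorithms

We hide the chain in a random matrix. The conditioning arguments follow ideas of Simchowitz et al. (2018) and Chewi et al. (2023); see also Dereziński et al. (2026).

Write $\hat A_i$ and $\hat x$ for the Hessians and minimizer just constructed. Let $O=[U\ V]$ be a Haar orthogonal $d\times d$ matrix, where $U$ has $J$ columns. Let $Z_1,\dots,Z_n$ be independent GOE matrices of order $d-J$, with off-diagonal variance $1/(d-J)$, independent of $O$. Set
$$A_i=U\hat A_iU^\top+V(cI+\sigma Z_i)V^\top,\qquad x_*=U\hat x,\qquad b_i=A_ix_*.$$
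Choose $c>3\sigma>0$ so that $h/(1+\gamma h)\in[\mu,L]$ whenever $|h-c|\le3\sigma$. With probability tending to one, all $\|Z_i\|\le3$, and then the problem lies in $\mathcal F$. All limits below are in probability as $d\to\infty$.

**Lemma B.1.** *Fix a subspace $E\subseteq\mathbb R^J$ and indices $i_1,\dots,i_R$. For each $d$, consider a deterministic procedure that is given $U|_E$, adaptively chooses unit vectors $y_1,\dots,y_R$, receives $A_{i_j}y_j$, and returns a unit vector $y\perp UE$. Suppose that vectors sent to the same client are orthogonal and that $U^\top y_j\to0$ for all $j$. Then $U^\top y\to0$.*

*Proof.* At each stage, let $H$ be the span of $UE$ and of all vectors sent or received so far. We need two facts.

*(i) If a unit vector $z\perp H$ is determined by the observations, then $U^\top z\to0$.* The law of $O$ is invariant under left multiplication by orthogonal maps. Maps that fix $H$ pointwise leave the observations unchanged. So, conditionally on the observations, $U^\top z$ has the law of $U^\top z'$, with $z'$ uniform on the unit sphere of $H^\perp$. Thus $\mathbb E\|U^\top z\|^2\le J/(d-J-2R)$.

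*(ii) With probability tending to one, each response $A_{i_j}y_j$ is at distance at least $\sigma/2$ from the preceding space $H$, which includes $y_j$.* Condition on $O$, on the $Z_i$ with $i\ne i_j$, and on the earlier responses. This reveals $Z_{i_j}$ only on the span of the vectors $V^\top y_l$ from earlier queries to the same client. Its compression to the orthogonal complement is still a GOE matrix with the same entry variances.

By the hypotheses, $V^\top y_j$ has a component of norm $1-o(1)$ in that complement. The response is therefore a fixed vector plus a Gaussian vector with variance at least $(1-o(1))\sigma^2/d$ in every direction of a subspace of bounded codimension. Since $\dim H$ is bounded, the distance is at least $(1-o(1))\sigma$.

Now apply Gram–Schmidt to the queries and responses in order, starting from $UE$ and skipping zero residuals. We show by induction that each new basis vector $z$ satisfies $U^\top z\to0$. If $z$ comes from a query, this is (i).

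If $z$ comes from a response, then $U^\top A_{i_j}y_j=\hat A_{i_j}U^\top y_j\to0$. In particular, the projection of the response onto $UE$ tends to zero. Its coefficients along the earlier new basis vectors are bounded in probability. So $U^\top$ applied to the residual tends to zero, and by (ii) normalization multiplies it by at most $2/\sigma$.

Finally, $y$ is a combination, with coefficients of size at most one, of these basis vectors and of one vector covered by (i). ∎

Fix the cohorts and the algorithm's random seed. In round $j$, tell each sampled client $U|_E$, where $E=E_{m_j+1}$ if the client holds $w_{m_j}$ and $E=E_{m_j}$ otherwise. This can only help the algorithm.

The space $E$ is $\hat A_i$-invariant, so the client knows $b_i$ and the action of $A_i$ on $UE$. We may therefore assume that it makes exactly $Q$ queries $A_iy$, each with $y$ a unit vector orthogonal to $UE$ and to its own previous queries.

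Each query is computed from $U|_E$, the earlier rounds, and that client's earlier queries in the current round. These form a procedure as in Lemma B.1. By induction, $U^\top y\to0$ for every query.

Write the output as $x_t=Uw+\theta y$, with $w\in E_{m_t}$ and $y$ a unit vector orthogonal to $UE_{m_t}$. The lemma gives $U^\top y\to0$. If $h$ is the component of $\hat x$ orthogonal to $E_{m_t}$, then
$$\|x_t-x_*\|^2\ge\|Uh-\theta y\|^2\ge\|h\|^2-\langle Uh,y\rangle^2\to\operatorname{dist}(\hat x,E_{m_t})^2.$$
Multiply by the indicator that the problem lies in $\mathcal F$, and average over the problem, the cohorts and the seed. By Fatou's lemma and (9), for large $d$ some problem in $\mathcal F$ has relative expected error at least $\frac18e^{-160t/N_*}$. ∎

## C Proof of Theorem 4.2

The kernels of one-buffer rules are exactly
$$K=\frac{z(\alpha_0+\alpha_1z)}{(1-z)(1-\beta z)},\qquad\alpha_0,\alpha_1,\beta\in\mathbb R.$$
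Zero buffers correspond to $\beta=\alpha_1=0$. If $\alpha_0+\alpha_1z$ is a multiple of $1-\beta z$, we cancel this factor and take $\beta=\alpha_1=0$.

### C.1 Lower bounds

Suppose that a rule satisfies the bound in Definition 4.1, and let $\varphi=1-e^{-1/(2N)}$. Put
$$\delta=\alpha_0+\alpha_1,\qquad\alpha=-\alpha_1,\qquad\Gamma_\lambda=1-\beta+\alpha\lambda.$$

**Identical clients.** Take $d=1$ and $B_i=\lambda\in[\mu,L]$ for all $i$. Then $e_t=F_\lambda[t]e_0$, where $F_\lambda=(1-\beta z)/D_\lambda$ and
$$D_\lambda=(1-z)(1-\beta z)+\lambda z(\alpha_0+\alpha_1z)=(1-\zeta_1z)(1-\zeta_2z).$$
The numerator and denominator have no common zero, so $|\zeta_1|,|\zeta_2|\le1-\varphi$. We have
$$\zeta_1\zeta_2=1-\Gamma_\lambda,\qquad D_\lambda(1)=\lambda\delta,\qquad D_\lambda(-1)=4-2\Gamma_\lambda-\lambda\delta.$$
Both values $D_\lambda(\pm1)$ are positive. Hence $0<\Gamma_\lambda<2$ and $0<L\delta<4$.

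At $\lambda=\mu$, we have $\mu\delta=|1-\zeta_1||1-\zeta_2|$. Each factor is at least $\varphi$, and their sum is at least $1-\zeta_1\zeta_2=\Gamma_\mu$. Therefore
$$\varphi^2\le\mu\delta<4\mu/L,\qquad\varphi\,\Gamma_\mu\le2\mu\delta. \tag{10}$$
In particular $\varphi<\frac12$, so $N\ge1/(4\varphi)$, and $N\ge\frac18\sqrt{L/\mu}$. With zero buffers, $\Gamma_\mu=1$, and (10) gives $\varphi<8\mu/L$.

If $S>n/2$, then $\ell/S\le2L$ and $\nu/S\le2$, and these bounds already prove the claim. From now on let $S\le n/2$.

**Rare clients.** Let $\lambda_*=\ell/\nu$ and $k=\lceil n\lambda_*/\ell\rceil$. Still in dimension one, give $k$ clients $B_i=B:=n\lambda_*/k$ and the others $B_i=0$. Then $M=\lambda_*$ and $B\le\ell$.

If $\lambda_*=\ell/n$, then $B=\ell$ and $\lambda_*\le\ell/2$. Otherwise $B\ge\ell/2$ and $\lambda_*=\mu\le\ell/32$. In both cases $B-\lambda_*\ge\ell/4$. Thus $\mathbb E_t\xi_t^2=ve_t^2$, with
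$$v=\frac{n-S}{S(n-1)}\lambda_*(B-\lambda_*)\ge\frac{\ell\lambda_*}{8S}.$$
The sum $\Sigma=\sum_t\mathbb Ee_t^2$ is finite by assumption. By (5),
$$\Sigma=\|F_{\lambda_*}\|_1^2e_0^2+v\|G_{\lambda_*}\|_1^2\,\Sigma,$$
where $\|\cdot\|_1$ is the norm of Appendix A.2 with $r=1$. The first term is positive, so $v\|G_{\lambda_*}\|_1^2<1$.

Substituting $z=\frac{1-s}{1+s}$ gives
$$G_\lambda=\frac{(1-s)(\delta+(\delta+2\alpha)s)}{(4-2\Gamma_\lambda-\lambda\delta)s^2+2\Gamma_\lambda s+\lambda\delta}.$$
By (7), $\|G_\lambda\|_1^2\ge\frac\delta{2\lambda\Gamma_\lambda}+\frac{(\delta+2\alpha)^2}{8\Gamma_\lambda}$. With $\Gamma_*=\Gamma_{\lambda_*}$, we obtain
$$\delta<\frac{16S\Gamma_*}\ell,\qquad(\delta+2\alpha)^2<\frac{64S\Gamma_*}{\ell\lambda_*}. \tag{11}$$

**Case 1: $\Gamma_*\le2\Gamma_\mu$.** Then (10) and (11) give $\varphi<64S\mu/\ell$. Zero-buffer rules always fall in this case, which completes the lower bound on $N_0$.

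**Case 2: $\Gamma_*>2\Gamma_\mu$.** Then $\alpha(\lambda_*-\mu)=\Gamma_*-\Gamma_\mu>\Gamma_*/2$. So $\alpha>0$ and $\Gamma_*<2\alpha\lambda_*$.

From $\alpha(L-\mu)=\Gamma_L-\Gamma_\mu<2$ we get $\alpha<4/L$. The second inequality in (11) gives $4\alpha^2<128S\alpha/\ell$, that is, $\alpha<32S/\ell$. Hence $\alpha(L+\ell/S)<36$. The first inequalities in (10) and (11) now yield
$$\varphi^2\le\mu\delta<\frac{32S\mu\alpha}\nu<\frac{1152\,S\mu}{\nu(L+\ell/S)}.$$
Together with $N\ge1/(4\varphi)$ and $N\ge\frac18\sqrt{L/\mu}$, the two cases prove the lower bound on $N_1$.

### C.2 Upper bounds

These rates are known in essence (Section 1.1). We include short proofs in our model.

With zero buffers and step $(L+\ell/S)^{-1}$, expanding the square and using (4) gives
$$\mathbb E_t\|e_{t+1}\|^2\le\Big(1-\frac\mu{L+\ell/S}\Big)\|e_t\|^2.$$

For one buffer, use the variable $s$ of Appendix A.3, and take
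$$K=\frac{(1-s)(\delta+\psi s)}{(s-\rho)(s+a)},\qquad a\rho=\frac{\mu\delta}2,\qquad\psi L\le\frac12.$$
By (6), this is a one-buffer kernel. The common denominator of $F_\lambda$ and $G_\lambda$ has coefficients
$$c_2=1-\lambda\psi\ge\tfrac12,\qquad c_1=a-\rho+\lambda(\psi-\delta),\qquad c_0=\lambda\delta-a\rho\ge\tfrac12\lambda\delta.$$
If $c_1>0$ on $[\mu,L]$, then $\|F_\lambda\|_r$ is bounded there, and (7) gives $\lambda\|G_\lambda\|_r^2\le2(\delta+\lambda\psi^2)/c_1$. We use two tunings.

- Take $a=\sqrt{\mu/L}$ and $\psi=\delta=(2L+12\ell/(Sa))^{-1}$. Then $\rho\le a/4$ and $\lambda\|G_\lambda\|_r^2\le6\delta/a$. Here $1/\rho=4\sqrt{L/\mu}+24\ell/(S\mu)$.
- Take $\psi=(2L+16\ell/S)^{-1}$, $\delta=\psi/(2+16\nu/S)$ and $a=\rho$. Then $c_1\ge\lambda\psi/2$ and $\lambda\|G_\lambda\|_r^2\le4\psi+4\delta/(\psi\lambda)$. Here $1/\rho\asymp\sqrt{(1+\nu/S)(L+\ell/S)/\mu}$.

In both cases Lemma A.1 applies and gives $N_1\le1/(4\rho)$. Since $\ell\le\nu L$, the better of the two matches the stated formula. ∎

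## D Proof of Theorem 5.1

The kernel of (3) is
$$K=\frac z{1-z}\Big(\frac{\alpha_1}{1-\beta_1z}+\frac{\alpha_2}{1-\beta_2z}\Big).$$
Use the variable $s$ of Appendix A.3, and put $c=a+\rho$. By (6),
$$K=\delta\,\frac{1-s^2}{s-\rho}\Big(\frac1{s+\rho}+\frac1{s+a}\Big)=\frac{\delta(1-s^2)(2s+c)}{(s^2-\rho^2)(s+a)}.$$
Fix $\lambda\in[\mu,L]$ and let $h=\delta\lambda$. Then
$$G_\lambda=\frac{\delta(1-s^2)(2s+c)}D,\qquad F_\lambda=\frac{(1-\rho)(1+s)(s+\rho)(s+a)}{2D},$$
where $D=(s^2-\rho^2)(s+a)+h(1-s^2)(2s+c)$. The coefficients of $D$ are
$$c_3=1-2h,\qquad c_2=a-hc,\qquad c_1=2h-\rho^2,\qquad c_0=hc-a\rho^2.$$
Expanding the products gives
$$\Delta=c_1c_2-c_0c_3=h(a-\rho)(1-\rho^2).$$

Since $\mu\le\ell/\nu\le L$, our parameters satisfy
$$2\rho^2\le h\le\tfrac14,\qquad2\rho\le a,\qquad a^2\le2\delta L\le\tfrac12.$$
Consequently all four coefficients are positive, and
$$\frac{c_2}{c_0}\le\frac2h,\qquad\frac{c_1}{c_3}\le4h\le1,\qquad\Delta\ge\frac7{16}ha,\qquad c^2\le\frac94a^2\le\frac98.$$

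**Response to noise.** Apply (8) to the numerator $(1+y^2)(c^2+4y^2)$:
$$\lambda\|G_\lambda\|_r^2=\frac{\lambda\delta^2}\Delta\Big(c^2\frac{c_2}{c_0}+4+c^2+4\frac{c_1}{c_3}\Big)\le\frac{16\delta}{7a}\Big(\frac{9a^2}{2h}+\frac{73}8\Big)\le\frac{21\delta}a+\frac{11a}\lambda.$$
With $\theta_1=21\delta/a$ and $\theta_2=11a$, the choices of $a$ and $\delta$ give
$$\theta_1\ell+\theta_2\nu=\Big(\frac{21}{\sqrt2}+11\sqrt2\Big)\sqrt{\delta\nu\ell}\le31\sqrt{\delta\nu\ell}\le\frac S2.$$

**Response to the initial error.** Apply (8) to the numerator $(y^2+\rho^2)(y^2+a^2)$, and use $\rho^2c_2/c_0\le1$:
$$\lambda\|F_\lambda\|_r^2\le\frac\lambda{4\Delta}\big(2a^2+\rho^2+4h\big)\le\frac4{7a}\Big(\frac{9a^2}{4\delta}+4\lambda\Big)\le\frac{5L}a.$$

Lemma A.1 now gives
$$\mathbb E\|e_t\|^2\le\frac{10L}{\mu a}\,e^{-4\rho t}\|e_0\|^2.$$
Finally, $1/\rho\le62\sqrt2\,N_*\le88N_*$ and $1/a\le1/(2\rho)\le44N_*$. Substituting these two bounds proves the theorem. ∎
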